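\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds on the Implicit Bias of Steepest Descent\\ for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On underdetermined least squares, steepest descent with respect to a non-Euclidean norm need not converge to the solution of minimum norm. We determine how much larger the norm of its limit can be. For each step-size, the worst ratio over all norms grows as a power of the condition number, and we identify the exponent exactly through an extremal problem for positive definite functions. The same problem gives the exact worst-case convergence exponent of least squares boosting (matching pursuit) for every shrinkage. The best earlier upper bound is sharp for shrinkage at least $0.8$, but not for small shrinkage. We also prove a bound that is independent of conditioning, dimension and step-size. With $N$ samples the ratio is at most $1+\exp(O(\sigma^2N))$, where $\sigma$ is the skewness of the norm, and this exponent has the right order for every $\ell_p$ norm.
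\end{abstract}

\section{Introduction}

When a training objective has many global minima, the optimization algorithm decides which one is learned. Gunasekar, Lee, Soudry and Srebro \cite{GLSS} asked whether, for linear models, this choice can be read off from the geometry of the algorithm. They showed that it can for mirror descent with the squared loss, and for steepest descent with the exponential loss. For steepest descent with the squared loss they obtained no positive result. Their numerical example in $\ell_{4/3}$ has a limit that changes with the step-size and misses the minimum norm solution even as the step-size vanishes. They also asked how the whole optimization path compares with the regularization path.

Such comparisons are now available for gradient descent and mirror descent \cite{SPR,AKT,PZTT,SLS}. The general ones rest on a divergence that decreases toward every better predictor, and steepest descent comes with no such divergence. The $\ell_1$ case is the oldest instance of the problem. There, steepest descent is least squares boosting \cite{Friedman,BY}, or matching pursuit \cite{MZ}. With infinitesimal steps it follows the Lasso path under a monotonicity condition, and it can leave that path otherwise \cite{LARS,HTTW}.

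Norm-based generalization bounds need a predictor of small norm, which need not be the exact minimizer. Does steepest descent always find a solution of nearly minimal norm? If not, how large is the excess? How much of it can small step-sizes remove, and which property of the norm causes it? We answer these questions with matching upper and lower bounds.

In Section~\ref{sec:cond} we allow any dimension and sample size. One number $\alpha(\nu)$, depending on the relative step-size $\nu\in(0,1]$, governs the distance from the regularization path, the norm of the limit, and the rate of convergence. Up to $o(1)$ in the exponents, the worst norm ratio at condition number $\Lambda$ is $\Lambda^{1/(\alpha(\nu)+1)}$, and the worst residual after $t$ steps is $t^{-\alpha(\nu)/(2\alpha(\nu)+2)}$.

\begin{center}
\begin{tabular}{lccc}
\toprule
step-size & $\alpha(\nu)$ & exponent of $\Lambda$ & exponent of $1/t$\\
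\midrule
$\nu=1$ & $0.576\ldots$ & $0.634\ldots$ & $0.182\ldots$\\
$\nu\to0$ & in $(2.1,\,2.27)$ & in $(0.305,\,0.323)$ & in $(0.338,\,0.348)$\\
\bottomrule
\end{tabular}
\end{center}

The convergence exponent $0.182\ldots$ of matching pursuit at $\nu=1$ is due to Sil'nichenko \cite{Sil} and Klusowski and Siegel \cite{KS}. To our knowledge the sharp exponent was not known for any $\nu<1$. The best guarantee, due to Nelson and Temlyakov \cite{NT}, tends to $0.305\ldots$ as $\nu\to0$.

In Section~\ref{sec:skew} we fix the norm and the sample size, and allow arbitrary conditioning. The excess is then controlled by a classical measure of how far the norm is from Euclidean.

\section{Steepest Descent for the Squared Loss}

Let $X\in\R^{N\times d}$ be nonzero, let $y\in\R^N$, and let $\mathcal L(w)=\frac12|Xw-y|^2$, where $|\cdot|$ is the Euclidean norm. Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_\star$. Write $r_t=y-Xw_t$ and $\rho_t=\|X^\top r_t\|_\star$. The steepest descent updates are
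\[
w_{t+1}=w_t+\eta_t\rho_tv_t,\qquad\text{where }\|v_t\|=1\text{ and }\ip{X^\top r_t}{v_t}=\rho_t .
\]
Ties may be broken arbitrarily. The step has length $\delta_t=\eta_t\rho_t$, and $s_t=\sum_{j<t}\delta_j\ge\|w_t-w_0\|$ is the length of the path so far.

The residuals depend on the problem only through the symmetric convex body $K=\{Xv:\|v\|\le1\}$. With $h(r)=\max_{g\in K}\ip{g}{r}$, we have
\begin{equation}\label{eq:res}
r_{t+1}=r_t-\delta_tg_t,\qquad g_t\in K,\qquad \ip{g_t}{r_t}=h(r_t)=\rho_t .
\end{equation}
Let $B$ be the circumradius of $K$, and let $b$ be its inradius within the range of $X$. The \emph{condition number} is $\Lambda=B/b$. For the $\ell_2$ norm this is the usual condition number of $X$.

The smoothness constant of $\mathcal L$ is $B^2$. A run has \emph{shrinkage at most} $\nu\in(0,1]$ if $0<\eta_t\le\nu/B^2$ for all $t$ and $\sum_t\eta_t=\infty$. For the $\ell_1$ norm and unit columns, $\eta_t=\nu$ gives matching pursuit with shrinkage $\nu$. Expanding $|r_{t+1}|^2$ gives
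\begin{equation}\label{eq:desc}
|r_t|^2-|r_{t+1}|^2\ge(2-\nu)\delta_t\rho_t,\qquad
|r_t|-|r_{t+1}|\ge\Big(1-\frac\nu2\Big)\frac{\delta_t\rho_t}{|r_t|}.
\end{equation}

The data are \emph{realizable} if $\mathcal G=\{w:Xw=y\}$ is nonempty. Then $\rho_t\ge b|r_t|$, so
\begin{equation}\label{eq:tail}
\textstyle\sum_{j\ge t}\delta_j\le 2|r_t|/b ,
\end{equation}
and the iterates converge to some $w_\infty\in\mathcal G$. We compare $\|w_\infty-w_0\|$ with
\[
D=\min_{w\in\mathcal G}\|w-w_0\| .
\]

\section{Dependence on Conditioning and Step-Size}\label{sec:cond}

\subsection{An extremal problem}

Recall that $k:\R\to\R$ is positive definite if every matrix $(k(\tau_i-\tau_j))_{ij}$ is symmetric and positive semidefinite.

\begin{definition}\label{def:adm}
Let $\nu\in[0,1]$. A number $\alpha>0$ is \emph{$\nu$-admissible} if there is a continuous positive definite $k$ with $k(0)=1$ such that
\[
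M(z)=z^{-\alpha}k(\log z),\qquad M(0)=0,
\]
is Lipschitz on $[0,\infty)$ with constant at most $A=2\alpha/(2-\nu)$. The least $\nu$-admissible number is denoted $\alpha(\nu)$.
\end{definition}

The minimum exists by Lemma~\ref{lem:adm}. To motivate the definition, suppose that the residual after path length $s$ is self-similar, with $\ip{r(s)}{r(u)}=s^{-2\alpha}M(u/s)$. Positive definiteness says that these numbers are inner products. The Lipschitz bound says that no past or future step is better correlated with the residual than the current one. Finally, $M(0)=0$ says that the initial residual has a representation of negligible norm compared with the length of the path.

\subsection{The exact exponent}

\begin{theorem}\label{thm:upper}
Let $\nu\in(0,1]$ and $0<\alpha<\alpha(\nu)$. There is $C=C(\alpha,\nu)$ such that the following hold for every norm, dataset, initialization and run with shrinkage at most $\nu$.
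\begin{enumerate}
\item[(a)] For every $u\in\R^d$ and every $t$ with $s_t>0$,
\[
|r_t|\le C\,|y-Xu|+C\,|r_0|\Big(\frac{\|u-w_0\|}{s_t}\Big)^{\alpha}.
\]
\item[(b)] If the data are realizable, then $\|w_\infty-w_0\|\le C\Lambda^{1/(\alpha+1)}D$.
\item[(c)] If the data are realizable and $\eta_t=\nu/B^2$, then $|r_t|\le CBD\,t^{-\alpha/(2\alpha+2)}$.
\end{enumerate}
\end{theorem}

Part (a) compares the run with every point $u$ of the regularization path. Once the iterate is $m$ times as far from $w_0$ as $u$ is, its residual is at most a constant times $|y-Xu|+m^{-\alpha}|r_0|$. The proof uses only \eqref{eq:res}, so it also applies to dictionaries in a Hilbert space.

All three parts fail for $\alpha>\alpha(\nu)$, already for coordinate descent.

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$ and $\alpha=\alpha(\nu)$. There is $c=c(\nu)>0$ such that the following hold for steepest descent in the $\ell_1$ norm with $w_0=0$ and $\eta_t=\nu$.
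\begin{enumerate}
\item[(a)] For every $T$ there are realizable data with unit columns and $D>0$ such that
\[
\|w_t\|_1\ge cD\,t^{1/(2\alpha+2)}\quad\text{and}\quad |r_t|\ge cD\,t^{-\alpha/(2\alpha+2)}\qquad(1\le t\le T).
\]
\item[(b)] For every $\Lambda_0\ge1/c$ there are realizable data with $B=1$, $\Lambda\le\Lambda_0$ and $D>0$ such that $\|w_\infty\|_1\ge c\Lambda_0^{1/(\alpha+1)}D$.
\end{enumerate}
Neither statement depends on how ties are broken.
\end{theorem}

The upper bound averages a bad run over all dilations of path length, which turns it into an admissible function. The lower bound turns any admissible function back into a run. Building a dictionary from the increments of prescribed residuals is the strategy of the earlier lower bounds for $\nu=1$ \cite{LT,Liv,KS}. Treating the Gram matrix as the unknown is in the spirit of performance estimation \cite{DrT}.

\subsection{Large and small step-sizes}

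Let $\bar\alpha(\nu)$ be the least positive root of
\begin{equation}\label{eq:NT}
(2\alpha+1)^{1/(2\alpha+2)}\,\frac{2\alpha+2}{2\alpha+1}=1+\frac{2-\nu}{2\alpha}.
\end{equation}
The best earlier convergence exponent for matching pursuit is $\bar\alpha/(2\bar\alpha+2)$ \cite{Sil,NT}, improving on \cite{DeT,KT}. Here $\bar\alpha(1)=0.576\ldots$, and $\bar\alpha(\nu)<1.58$ for all $\nu$.

\begin{theorem}\label{thm:values}
We have $\alpha(\nu)\ge\bar\alpha(\nu)$, with equality for $0.8\le\nu\le1$. As $\nu\downarrow0$, $\alpha(\nu)$ increases to $\alpha(0)$, and
\[
2.1<\alpha(0)<2.27 .
\]
\end{theorem}

For $\nu=1$ this gives a short proof of the theorem of \cite{KS}. For small $\nu$, boosting converges polynomially faster than was known. The reason is that \eqref{eq:NT} uses only the symmetry of the Gram matrix of the residuals, while for small steps its positivity also matters. Small steps roughly halve the exponent of $\Lambda$, but no fixed step-size makes the norm ratio bounded.

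\section{Dependence on the Norm and the Sample Size}\label{sec:skew}

Is there a guarantee that survives arbitrarily bad conditioning, and that improves as the norm approaches a Euclidean one? Say that $\phi$ \emph{norms} $x$ if $\|\phi\|_\star=1$ and $\ip\phi x=\|x\|$. Following Fitzpatrick and Reznick \cite{FR}, define the \emph{skewness}
\[
\sigma=\sup\big\{\ip{\phi}{x'}-\ip{\phi'}{x}:\ \|x\|=\|x'\|=1,\ \phi\text{ norms }x,\ \phi'\text{ norms }x'\big\}\in[0,2].
\]
It vanishes exactly for Euclidean norms \cite{FR}.

\begin{theorem}\label{thm:skew}
There is an absolute constant $C$ with the following property. For every norm, every realizable dataset with $N$ samples, every initialization and every run with shrinkage at most $1$,
\[
\|w_\infty-w^*\|\le\exp(C\sigma^2N)\,\|w_0-w^*\|\qquad\text{for all }w^*\in\mathcal G .
\]
In particular, $\|w_\infty-w_0\|\le(1+\exp(C\sigma^2N))D$.
\end{theorem}

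For $\sigma=0$, the first inequality forces $w_\infty$ to be the projection of $w_0$ onto $\mathcal G$. Theorem~\ref{thm:skew} thus extends the exact characterization of gradient descent to all norms. Its proof shows that a run passes through at most $N$ scales of the body $K$, at a cost of $\exp(O(\sigma^2))$ each. These scales take the place of the singular values in Euclidean path length bounds for quadratics \cite{GBR}.

\begin{theorem}\label{thm:lp}
Let $p\in[1,\infty]$ with $p\ne2$. The $\ell_p$ norm has $\sigma\le4|1-2/p|$ in every dimension. For every $N$ there are a dataset with $N$ samples, a solution $w^*\neq0$ and an $\epsilon>0$ such that every run from $w_0=0$ with shrinkage at most $\epsilon$ satisfies
\[
\|w_\infty-w^*\|_p\ge\exp\big((1-2/p)^2N/12\big)\,\|w^*\|_p .
\]
\end{theorem}

The worst factor in Theorem~\ref{thm:skew} for $\ell_p$ is therefore $\exp(\Theta((1-2/p)^2N))$, with absolute constants. This covers coordinate descent, sign descent scaled by $\|\nabla\mathcal L\|_1$, and the $\ell_{4/3}$ method in the example of \cite{GLSS}.

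\section{Summary}

For the squared loss, steepest descent in any norm minimizes that norm up to a factor that is polynomial in the condition number and at most exponential in the sample size. We determined the first exponent exactly for each step-size, in the worst case over norms. We determined the second up to an absolute constant for each $\ell_p$ norm.

Two quantities remain open. We have no closed form for $\alpha(\nu)$ when $\nu<0.8$. We also do not know the sharp exponent of the condition number for an individual $\ell_p$ norm with $p\notin\{1,2\}$.

\begin{thebibliography}{99}\small
\bibitem{AKT} A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.
\bibitem{Bohman} H. Bohman. Approximate Fourier analysis of distribution functions. \emph{Arkiv f\"or Matematik}, 1961.
\bibitem{BY} P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{JASA}, 2003.
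\bibitem{DeT} R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 1996.
\bibitem{DrT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 2014.
\bibitem{LARS} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. \emph{Ann. Statist.}, 2004.
\bibitem{FR} S. Fitzpatrick and B. Reznick. Skewness in Banach spaces. \emph{Trans. Amer. Math. Soc.}, 1983.
\bibitem{Fra} C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. \emph{Boll. Un. Mat. Ital. B}, 1990.
\bibitem{Friedman} J. H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.}, 2001.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018. arXiv:1802.08246.
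\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 2021.
\bibitem{HTTW} T. Hastie, J. Taylor, R. Tibshirani and G. Walther. Forward stagewise regression and the monotone lasso. \emph{Electron. J. Stat.}, 2007.
\bibitem{KS} J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.
\bibitem{KT} S. V. Konyagin and V. N. Temlyakov. Rate of convergence of pure greedy algorithm. \emph{East J. Approx.}, 1999.
\bibitem{Liv} E. D. Livshits. Lower bounds for the rate of convergence of greedy algorithms. \emph{Izv. Math.}, 2009.
\bibitem{LT} E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. \emph{Constr. Approx.}, 2003.
\bibitem{MZ} S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.}, 1993.
\bibitem{NT} J. L. Nelson and V. N. Temlyakov. Greedy expansions in Hilbert spaces. \emph{Proc. Steklov Inst. Math.}, 2013.
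\bibitem{PZTT} S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
\bibitem{SLS} M. Sch\"olpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.
\bibitem{Sil} A. V. Sil'nichenko. Rate of convergence of greedy algorithms. \emph{Math. Notes}, 2004.
\bibitem{SPR} A. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix

\section{Dependence on conditioning and step-size}

\subsection{Admissible exponents}

Since $k$ is even, the function in Definition~\ref{def:adm} satisfies
\begin{equation}\label{eq:sym}
M(z)=z^{-2\alpha}M(1/z).
\end{equation}

\begin{lemma}\label{lem:adm}
(i) Some $\alpha<2.27$ is $0$-admissible, and some $\alpha<1.82$ is $\frac12$-admissible.
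(ii) The minimum $\alpha(\nu)$ exists, exceeds $1-\nu/2$, is nonincreasing in $\nu$, and tends to $\alpha(0)$ as $\nu\downarrow0$.
\end{lemma}

\begin{proof}
(i) For $\Omega>0$, put $\ell=\pi/(2\Omega)$ and $f(x)=\cos(\Omega x)\mathbf 1_{|x|\le\ell}$. Let $F=f*f$, which is Bohman's window \cite{Bohman}. Let $G(x)=\frac12e^{-|x|}$ and $\kappa=F*G$. Then $\kappa$ is positive definite, $\kappa-\kappa''=F$, and $F(0)=\ell$. Moreover,
\[
(G*f)(x)=\frac{\cos\Omega x+\Omega e^{-\ell}\cosh x}{1+\Omega^2}\quad(|x|\le\ell),
\qquad \int f(x)\cosh x\,dx=\frac{2\Omega\cosh\ell}{1+\Omega^2}.
\]
Set $W=(1+\Omega^2)\ell+\Omega^2(1+e^{-2\ell})$ and $H=2\Omega^2\cosh^2(\ell)/W$. It follows that $\kappa(0)=W/(1+\Omega^2)^2$, and that $\kappa(x)=H\kappa(0)e^{-x}$ for $x\ge2\ell$. Define $\alpha$ by
\[
\frac{\alpha}{\alpha+1}=-\frac{\kappa''(0)}{\kappa(0)}=\frac{(1+\Omega^2)^2\ell}{W}-1 .
\]
For $\Omega=1.268$ we get $\alpha=2.267\ldots$ and $H=2.262\ldots<\alpha$. For $\Omega=1.2$ we get $\alpha=1.812\ldots$ and $H=2.397\ldots<4\alpha/3$.

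Let $\beta=\alpha+1$ and $k(\tau)=\kappa(\beta\tau)/\kappa(0)$, so that $k''(0)=-\alpha\beta$. It suffices to show that $|M'|\le\max(\alpha,H)$. Note that $M(z)=Hz$ near $0$. Positive definiteness gives $|k|\le1$ and $|k'(\tau)|\le\alpha\beta|\tau|$. Hence for $\tau\ge0$,
\[
|M'(e^\tau)|=e^{-\beta\tau}|k'(\tau)-\alpha k(\tau)|\le\alpha e^{-\beta\tau}(1+\beta\tau)\le\alpha .
\]
On the other side of $1$, let $\chi(\tau)=-M'(e^{-\tau})=e^{\beta\tau}(k'+\alpha k)(\tau)$. Then $\chi(0)=\alpha$ and $\chi(\infty)=-H$. Also $\chi'=e^{\beta\tau}(m'+\alpha m)$, where $m=k'+\beta k$. The function $(\kappa+\kappa')(x)=\int_x^\infty e^{x-u}F(u)\,du$ is a convolution of log-concave functions, so $m$ is nonnegative and log-concave. Since $m'(0)/m(0)=-\alpha$, we get $\chi'\le0$ on $[0,\infty)$. Thus $-H\le\chi\le\alpha$.

(ii) From $M(0)=0$ and $M(1)=1$ we get $A\ge1$. If $A=1$, then $M(z)=z$ on $[0,1]$. By \eqref{eq:sym}, $M(z)=z^{-2\alpha-1}$ on $[1,\infty)$, which is not $1$-Lipschitz. So $A>1$, that is, $\alpha>1-\nu/2$.

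Suppose that $\alpha_n$ is $\nu_n$-admissible and $(\alpha_n,\nu_n)\to(\alpha,\nu)$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $M_n$ converges pointwise. Positive definiteness passes to the limit, so $\alpha$ is $\nu$-admissible. Since admissibility persists when $\nu$ increases, the remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $|r_t|\le|r_0|$, part (a) for one exponent implies it for all smaller ones. By Lemma~\ref{lem:adm} we may therefore assume $\alpha\ge1/2$. Put $A=2\alpha/(2-\nu)$.

Suppose that (a) fails with $C=n$ for every integer $n\ge2$. In the $n$th counterexample, rescale so that $|r_0|=\|u-w_0\|=1$. This preserves the shrinkage. With $S=s_t$ and $r_u=y-Xu$, we have
\begin{equation}\label{eq:bad}
1\ge|r_t|>n|r_u|+nS^{-\alpha}.
\end{equation}
Thus $S\ge1$ and $B\ge|r_0-r_u|\ge1/2$. We will show that $\alpha$ is $\nu$-admissible, which is a contradiction.

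\paragraph{Step 1: Driving the residual to zero.} For $j\le t$,
\[
|r_j|^2=\ip{r_j}{X(u-w_j)}+\ip{r_j}{r_u}\le2S\rho_j+|r_j|^2/2 .
\]
Hence $\rho_j\ge\lambda|r_j|$, where $\lambda=|r_t|/(4S)\le B$. Replace $K$ by the convex hull of $K$ and the Euclidean ball of radius $\lambda$. This leaves $B$ unchanged, and the first $t$ steps still satisfy \eqref{eq:res}. Continue \eqref{eq:res} from $r_t$ with the new body and $\eta_j=\nu/B^2$. As in \eqref{eq:tail}, $r_j\to0$ and the total length is $s_\infty\le S+2|r_t|/\lambda=9S$. Every step has $\delta_j\le|r_j|/B\le2$.

Set $r(s)=r_j$ for $s_j\le s<s_{j+1}$, and $r(s)=0$ for $s\ge s_\infty$. Then
\begin{equation}\label{eq:incr}
r(s)-r(s')\in(|s-s'|+2)K\qquad(s,s'\ge0).
\end{equation}

\paragraph{Step 2: Averaging over dilations.} For $z\ge0$ define
\[
Z=\int_0^\infty|r(s)|^2s^{2\alpha-1}ds,\qquad
M_n(z)=\frac1Z\int_0^\infty\ip{r(s)}{r(zs)}\,s^{2\alpha-1}ds .
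\]
By \eqref{eq:bad}, $Z\ge|r_t|^2S^{2\alpha}/(2\alpha)\ge n^2/(2\alpha)$. Let $k_n(\tau)=e^{\alpha\tau}M_n(e^\tau)$. Then $k_n(\tau-\tau')$ is the inner product of $e^{\alpha\tau}r(e^\tau\cdot)$ and $e^{\alpha\tau'}r(e^{\tau'}\cdot)$ in $L^2(s^{2\alpha-1}ds/Z)$. So $k_n$ is positive definite, and $k_n(0)=1$.

\paragraph{Step 3: The Lipschitz bound.} By \eqref{eq:desc}, $\int h(r(s))\,ds=\sum_j\delta_j\rho_j\le1$. Summation by parts also gives
\[
\int_0^\infty h(r(s))s^{2\alpha}ds
\le\sum_j\frac{|r_j|^2-|r_{j+1}|^2}{2-\nu}\,s_{j+1}^{2\alpha}
=\sum_j\frac{|r_j|^2(s_{j+1}^{2\alpha}-s_j^{2\alpha})}{2-\nu}=AZ .
\]
By H\"older's inequality,
\[
\epsilon_n:=\frac1Z\int_0^\infty h(r(s))s^{2\alpha-1}ds\le A^{1-1/(2\alpha)}Z^{-1/(2\alpha)}\longrightarrow0 .
\]
Now \eqref{eq:incr} gives $|M_n(z)-M_n(z')|\le A|z-z'|+2\epsilon_n$.

\paragraph{Step 4: The value at zero.} We have $r_0-r_u\in K$, and $r(s)$ vanishes for $s\ge9S$. By the Cauchy--Schwarz inequality and \eqref{eq:bad},
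\[
|M_n(0)|\le\epsilon_n+|r_u|\Big(\frac{(9S)^{2\alpha}}{2\alpha Z}\Big)^{1/2}\le\epsilon_n+\frac{9^\alpha}{n}.
\]
Pass to a subsequence along which $M_n$ converges at all nonnegative rationals. By Step 3 it converges everywhere, to an $A$-Lipschitz function $M$ with $M(0)=0$. By Step 2, $e^{\alpha\tau}M(e^\tau)$ is positive definite and equals $1$ at $0$. So $\alpha$ is $\nu$-admissible, and (a) is proved.

\paragraph{Step 5: Parts (b) and (c).} Let $u\in\mathcal G$ be nearest to $w_0$. Then $|r_0|\le BD$ and $\delta_j\le D$. For (b), let $t$ be the first time with $s_t\ge D\Lambda^{1/(\alpha+1)}$. If there is none, we are done. Otherwise $s_t\le2D\Lambda^{1/(\alpha+1)}$. By (a) and \eqref{eq:tail}, the remaining length is at most $2C\Lambda D\cdot\Lambda^{-\alpha/(\alpha+1)}$, which proves (b).

For (c), put $E_j=|r_j|^2/(BD)^2\le1$. Part (a) gives $D+s_j\le C'DE_j^{-1/(2\alpha)}$. Also $|r_j|^2\le(D+s_j)\rho_j$. Hence \eqref{eq:desc} yields $E_j-E_{j+1}\ge c'E_j^{2+1/\alpha}$ with $c'=\nu/C'^2$. By convexity, $E_j^{-(1+1/\alpha)}$ grows by at least $c'$ per step until the residual vanishes. So $E_t\le(c't)^{-\alpha/(\alpha+1)}$. \qed

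\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: A curve of residuals.} By Lemma~\ref{lem:adm}, there are $\nu'<\nu$ and a $\nu'$-admissible $\alpha'$ with
\[
\alpha\le\alpha'<2\alpha+1 .
\]
Indeed, for $\nu>1/2$ take $\nu'=1/2$ and note that $2\alpha+1>2$. For $\nu\le1/2$ take $\nu'=0$ and note that $2\alpha+1>2.5$. The second exponent will provide slack to absorb discretization errors.

Let $M,\widetilde M$ be admissible functions for $(\alpha,\nu)$ and $(\alpha',\nu')$, with Lipschitz bounds $A=2\alpha/(2-\nu)$ and $A'=2\alpha'/(2-\nu')$. The kernel $s^{-2\alpha}M(u/s)=(su)^{-\alpha}k(\log u-\log s)$ is positive semidefinite, and likewise for $\widetilde M$. So there are vectors $R(s)$, $s>0$, in a Hilbert space with
\[
\ip{R(s)}{R(u)}=s^{-2\alpha}M(u/s)+s^{-2\alpha'}\widetilde M(u/s).
\]
Put $\varrho(s)=As^{-2\alpha-1}+A's^{-2\alpha'-1}$. Then
\begin{equation}\label{eq:curve}
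|\ip{R(s)}{R(u)-R(u')}|\le\varrho(s)|u-u'|,\qquad|\ip{R(s)}{R(u)}|\le\varrho(s)u .
\end{equation}
The energy $E(s)=|R(s)|^2=s^{-2\alpha}+s^{-2\alpha'}$ satisfies $-E'=(2-\nu)(\varrho+\gamma)$, where $\gamma(s)$ is a positive multiple of $s^{-2\alpha'-1}$. As $s\to\infty$, we have $\gamma=O(\varrho)$ and $\varrho^2/s=o(\gamma)$.

\paragraph{Step 2: Exact discretization.} Choose $a_0$ large and let $a_{t+1}=a_t+\nu\varrho(a_t)$. Write $\varrho_t=\varrho(a_t)$, $\gamma_t=\gamma(a_t)$ and $\theta_t=\varrho_t/a_t$. In Steps 2 and 3, $O(\cdot)$ and $o(\cdot)$ are uniform in $t$ as $a_0\to\infty$. In particular $\varrho_t\theta_t=o(\gamma_t)$, and each of $a_t,\varrho_t,\gamma_t,\theta_t$ changes by a factor $1+O(\theta_t)$ in one step. Let
\[
I_t=\ip{R(a_t)}{R(a_t)-R(a_{t+1})}
=a_t^{-2\alpha}\big(1-M(1+\nu\theta_t)\big)+a_t^{-2\alpha'}\big(1-\widetilde M(1+\nu\theta_t)\big).
\]
The Lipschitz bounds give $|I_t|\le\nu\varrho_t^2$ and $I_t-I_{t+1}=O(a_t^{-2\alpha}\theta_t^2)=O(\varrho_t^2\theta_t)$. Define $Z_t$, $\rho_t>0$ and $Y_t$ by
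\begin{gather*}
Z_t=\nu\varrho_t(\varrho_t+\gamma_t)-I_t,\qquad
(2-\nu)\nu\rho_t^2=E(a_t)+Z_t-E(a_{t+1})-Z_{t+1},\\
Y_t=I_t+Z_t-\nu\rho_t^2 .
\end{gather*}
Then $\nu\varrho_t\gamma_t\le Z_t=O(\varrho_t^2)$ and $Z_t-Z_{t+1}=O(\varrho_t^2\theta_t)$. Consequently
\[
\rho_t^2=\varrho_t(\varrho_t+\gamma_t)+O(\varrho_t^2\theta_t),\qquad Y_t=o(\varrho_t\gamma_t),\qquad \rho_t\ge\varrho_t+c_0\gamma_t
\]
for a constant $c_0>0$.

The symmetric tridiagonal matrix with diagonal $Z_t$ and off-diagonal $Y_t$ is diagonally dominant. It is therefore the Gram matrix of vectors $\zeta_t$, which we take orthogonal to the curve $R$. Set
\[
r_t=R(a_t)+\zeta_t,\qquad g_t=\frac{r_t-r_{t+1}}{\nu\rho_t}.
\]
By construction, $\ip{r_t}{r_t-r_{t+1}}=\nu\rho_t^2$ and $|r_t|^2-|r_{t+1}|^2=(2-\nu)\nu\rho_t^2$. Hence $\ip{g_t}{r_t}=\rho_t$ and $|g_t|=1$.

\paragraph{Step 3: The algorithm selects $g_t$ at time $t$.} Let $j\notin\{t-1,t\}$. Then $\ip{\zeta_j-\zeta_{j+1}}{\zeta_t}$ is $Y_t$ for $j=t+1$, is $-Y_{t-1}$ for $j=t-2$, and vanishes otherwise. Since $\nu\rho_j\ge a_{j+1}-a_j$, \eqref{eq:curve} gives
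\[
|\ip{g_j}{r_t}|\le\varrho_t+o(\gamma_t)<\rho_t .
\]
Also $\ip{g_{t-1}}{r_t}=(1-\nu)\rho_{t-1}\in[0,\rho_t)$, because $\rho_{t-1}/\rho_t=1+o(1)$.

Let $g_*=r_0/(2a_0)$. By \eqref{eq:curve}, $|\ip{g_*}{r_t}|\le(a_0\varrho_t+O(\varrho_t^2))/(2a_0)<\rho_t$. Choose a unit vector $e$ orthogonal to all $r_t$, and put $g_\pm=g_*\pm(1-|g_*|^2)^{1/2}e$. These are unit vectors with the same correlations as $g_*$.

Let $X$ have columns $g_+,g_-,g_0,\dots,g_{T-1}$, written in an orthonormal basis of their span, and let $y=r_0=a_0(g_++g_-)$. Then $0<D\le2a_0$. At each time $t<T$, the unique best column is $g_t$. Each is used once, so for $t\le T$,
\[
\|w_t\|_1=\textstyle\sum_{j<t}\nu\rho_j\ge a_t-a_0,\qquad|r_t|\ge a_t^{-\alpha}.
\]
Now fix $a_0$. The differences $a_{t+1}^{2\alpha+2}-a_t^{2\alpha+2}$ lie between positive constants, so $a_t\asymp(t+1)^{1/(2\alpha+2)}$. This proves (a).

\paragraph{Step 4: The limit point.} We have $\rho_t/|r_t|\asymp a_t^{-\alpha-1}$. Given $T'$, let $T\le T'$ minimize $\rho_t/|r_t|$ over $t\le T'$. Then $a_T\asymp a_{T'}$. Take the data of Step 3 for this $T$. All its columns have absolute correlation less than $\rho_T$ with $r_T$. Choose $\lambda$ so that $\lambda|r_T|$ lies in $(\rho_T/2,\rho_T)$ and exceeds all these correlations.

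Choose finitely many pairwise nonparallel unit vectors, including $r_T/|r_T|$, whose symmetric convex hull contains the ball of radius $1/2$. Append $\lambda$ times each of them as a column. Then $B=1$ and $\Lambda\le2/\lambda=O(a_{T'}^{\alpha+1})$.

No new column is selected before time $T$, since $\lambda|r_t|<\rho_t$. At time $T$ the algorithm selects $\lambda r_T/|r_T|$. This multiplies the residual by $1-\nu\lambda^2>0$, so the same column is selected forever. Hence $\|w_\infty\|_1\ge a_T-a_0$, while $D\le2a_0$. Choosing $T'$ with $a_{T'}^{\alpha+1}$ comparable to a small multiple of $\Lambda_0$ proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:values}}

\paragraph{The bound $\alpha(\nu)\ge\bar\alpha(\nu)$.} This is the argument of \cite{KT,Sil,NT} in our notation. Let $\alpha$ be $\nu$-admissible and $z_0=(2\alpha+1)^{1/(2\alpha+2)}$. By \eqref{eq:sym},
\[
1-A(z_0-1)\le M(z_0)=z_0^{-2\alpha}M(1/z_0)\le Az_0^{-2\alpha-1}=\frac{Az_0}{2\alpha+1}.
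\]
So the left side of \eqref{eq:NT} is at least the right side. The opposite holds near $\alpha=0$, and hence $\alpha\ge\bar\alpha(\nu)$.

\paragraph{Equality for $\nu\ge0.8$.} At $\alpha=0.73$, the left side of \eqref{eq:NT} exceeds $1.824$ and the right side is below $1.822$. So $\alpha:=\bar\alpha(\nu)\le0.73$. Define $M(z)=1-A(z-1)$ on $[1,z_0]$ and $M(z)=Az^{-2\alpha-1}$ on $[z_0,\infty)$. The values and derivatives agree at $z_0$. Extend $M$ by \eqref{eq:sym}.

On $[1,\infty)$ we have $|M'|\le A$, and on $[0,1/z_0]$ we have $M(z)=Az$. For $z\in[1,z_0]$,
\[
M'(1/z)=z^{2\alpha+1}\big(A(2\alpha+1)z-2\alpha(1+A)\big).
\]
Since $A\ge\alpha$, this increases from $A-2\alpha\ge-A$ to $A$. So $M$ is $A$-Lipschitz, and in particular $A\ge1$.

It remains to show that $k(\tau)=e^{\alpha\tau}M(e^\tau)$ has a nonnegative Fourier transform. With $\tau_0=\log z_0$, we have in the sense of distributions
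\[
(\alpha+1)^2k-k''=\nu A\,\delta_0+(1+A)(2\alpha+1)e^{\alpha|\tau|}\mathbf 1_{|\tau|\le\tau_0},
\]
where $\delta_0$ is the Dirac mass. Since $\nu A/(2+2A)\ge0.2$, it suffices to show that $(2\alpha+1)J(\omega)\ge-0.2$ for $\omega>0$, where
\[
J(\omega)=\int_0^{\tau_0}e^{\alpha\tau}\cos\omega\tau\,d\tau
=e^{\alpha\tau_0}\frac{\sin\omega\tau_0}{\omega}-\frac\alpha\omega\int_0^{\tau_0}e^{\alpha\tau}\sin\omega\tau\,d\tau .
\]
If $\omega\tau_0\le\pi$, then $J\ge-\tau_0e^{\alpha\tau_0}\cdot\alpha\tau_0/2$. If $\omega\tau_0\ge\pi$, we use $\sin x/x\ge-0.2173$ and bound the last integral by $2e^{\alpha\tau_0}/\omega$. This gives $J\ge-\tau_0e^{\alpha\tau_0}(0.2173+2\alpha\tau_0/\pi^2)$. For $\alpha\le0.73$ we have $\tau_0\le0.2602$ and $\alpha\tau_0\le0.19$. So in both cases
\[
(2\alpha+1)J\ge-2.46\cdot0.2602\cdot e^{0.19}\cdot0.256>-0.2 .
\]

\paragraph{The bound $\alpha(0)>2.1$.} Let $\alpha$ be $0$-admissible. By Bochner's theorem, $k(\tau)=\int\cos(\omega\tau)\,d\mu(\omega)$ for a probability measure $\mu$. For $\tau>0$,
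\[
k(\tau)\ge e^{\alpha\tau}\big(1-\alpha(e^\tau-1)\big)=1-\tfrac12\alpha(\alpha+1)\tau^2+O(\tau^3).
\]
By Fatou's lemma, $\int\omega^2d\mu\le\alpha(\alpha+1)$.

The function $\alpha z-M(z)$ is nonnegative and nondecreasing. Therefore
\[
\alpha e^{-(\alpha+1)\tau}-k(\tau)=e^{-\alpha\tau}\big(\alpha e^{-\tau}-M(e^{-\tau})\big)
\]
is nonnegative and nonincreasing in $\tau$. Take $\tau=1.4/(\alpha+1)$. By the alternating series bound, applied twice,
\[
\sum_{n\ge1}\frac{(-1)^{n-1}k(n\tau)}{n^2}
\le\alpha\sum_{n\ge1}\frac{(-1)^{n-1}e^{-1.4n}}{n^2}
\le\alpha\Big(e^{-1.4}-\frac{e^{-2.8}}4+\frac{e^{-4.2}}9\Big)\le0.2331\,\alpha .
\]
For every real $x$ we have $x^2\ge\pi^2/3-4\sum_{n\ge1}(-1)^{n-1}\cos(nx)/n^2$, because the right side is the periodic extension of $x^2$ from $[-\pi,\pi]$. Put $x=\omega\tau$ and integrate against $\mu$ to get
\[
\frac{\pi^2}{3}\le\frac{1.96\,\alpha}{\alpha+1}+0.9324\,\alpha .
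\]
For $\alpha\le2.1$ the right side is below $3.286$, whereas $\pi^2/3>3.289$. So $\alpha(0)>2.1$. Lemma~\ref{lem:adm} gives the remaining claims. \qed

\section{Dependence on the norm and the sample size}

Throughout this section $x_t=w^*-w_t$, so that $r_t=Xx_t$. We ignore steps with $r_t=0$.

\subsection{Proof of Theorem~\ref{thm:skew}}

\paragraph{Step 1: One step.} Put $m_t=|r_t|^2/\rho_t$. The functional $\phi=X^\top r_t/\rho_t$ norms $v_t$, and $\ip\phi{x_t}=m_t$. Together with \eqref{eq:desc}, this gives $\delta_t\le m_t\le\|x_t\|$.

On the segment $x(s)=x_t-sv_t$, the derivative of $\|x(s)\|$ is almost everywhere $-\ip{\phi'}{v_t}$, where $\phi'$ norms $x(s)$. By the definition of $\sigma$, it is at most $\sigma-(m_t-s)/\|x(s)\|$. If $\|x(s)\|\le U$ for $0\le s\le\delta_t$, integration gives
\begin{equation}\label{eq:step}
\|x_{t+1}\|-\|x_t\|\le\sigma\delta_t-\frac{\delta_tm_t}{2U}.
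\end{equation}

\paragraph{Step 2: Epochs and blocks.} For $j\in\mathbb Z$, \emph{epoch} $j$ consists of the steps with $2^{-j-1}<|r_t|\le2^{-j}$. Let $\Delta_j$ be their total length. By \eqref{eq:desc} and the Cauchy--Schwarz inequality, sums over epoch $j$ satisfy
\begin{equation}\label{eq:epoch}
\sum\delta_t\rho_t\le4^{-j},\qquad\sum\frac{\delta_t}{m_t}\le4,\qquad\sum\delta_tm_t\ge\frac{\Delta_j^2}{4}.
\end{equation}
Suppose the epoch starts at $x$. The sum of $\|x\|$ and the length traveled since then is at least $m_t$, so step $t$ multiplies it by at most $1+\delta_t/m_t$. Hence $\|x\|+\Delta_j\le e^4\|x\|\le55\|x\|$.

Call epoch $j$ \emph{good} if $\Delta_j>0$ and $\Delta_{j+1}\le128\Delta_j$. Its \emph{block} consists of it and the epochs since the previous good one. The total length is finite, so the blocks cover all steps. The earlier epochs of the block have total length at most $\Delta_j/127$.

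Let $U_j$ and $U_j'$ be the values of $\|x_t\|$ at the start and end of the block. From $\Delta_j\le55(U_j+\Delta_j/127)$ we get $\Delta_j/127\le U_j$. So the norm is at most $110U_j$ throughout the block. Summing \eqref{eq:step} and using \eqref{eq:epoch},
\begin{equation}\label{eq:block}
U_j'\le U_j+2\sigma\Delta_j-\frac{\Delta_j^2}{880U_j}.
\end{equation}

\paragraph{Step 3: There are at most $N$ scales.} Give a good epoch $j$ the \emph{scale} $\kappa_j=2^j\Delta_j$. By \eqref{eq:epoch}, it contains a step $t$ with $\rho_t\le4^{-j}/\Delta_j$. Let $t'$ be the first time with $|r_{t'}|\le2^{-j-2}$, and set
\[
f_j=2^jr_t,\qquad u_j=2^j(r_t-r_{t'}).
\]
Then $|f_j|\le1$, $|u_j|\le2$, $\ip{u_j}{f_j}\ge1/8$ and $h(f_j)\le1/\kappa_j$. The steps from $t$ to $t'$ lie in epochs $j$ and $j+1$, so $u_j\in129\kappa_jK$. Thus $|\ip{u_i}{f_j}|\le\min(2,129\kappa_i/\kappa_j)$. The numbers $G_{ij}=\ip{u_i}{f_j}\sqrt{\kappa_j/\kappa_i}$ therefore satisfy
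\[
G_{jj}\ge\frac18,\qquad|G_{ij}|\le129\sqrt{\frac{\min(\kappa_i,\kappa_j)}{\max(\kappa_i,\kappa_j)}} .
\]
Let $Q=2^{24}$, and take finitely many good epochs whose scales differ pairwise by factors of at least $Q$. The off-diagonal entries of each row of $G$ then have absolute sum at most $258/(\sqrt Q-1)<1/8$. So $G$ is invertible. Its rank is at most $N$, so the family has at most $N$ members.

Choosing a maximal such family, we can split the good epochs into at most $N$ classes in which scales differ by factors of at most $Q^2$. Within a class,
\begin{equation}\label{eq:class}
\Delta_j\le Q^2\,2^{i-j}\Delta_i\qquad(i\le j).
\end{equation}

\paragraph{Step 4: Summing over the scales.} Let $V_j$ be the maximum of $U_i$ over good $i\le j$, and let $z_j=\Delta_j/V_j$. By \eqref{eq:block}, block $j$ can increase this running maximum only if $z_j<1760\sigma$, and then by a factor of at most $1+2\sigma z_j$. Since $V_j$ is nondecreasing, \eqref{eq:class} also holds with $z$ in place of $\Delta$. So in each class, the terms $z_j<1760\sigma$ sum to at most $3520Q^2\sigma$.

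Hence every $U_j$ and $U_j'$ is at most $\exp(7040Q^2\sigma^2N)\|x_0\|$. Passing to the limit proves the theorem. By Step 2, all $\|x_t\|$ are at most $110$ times this bound. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

We first show that on badly scaled data, steepest descent fits the equations one at a time.

\begin{lemma}\label{lem:flag}
For $1\le n\le N$, let $\|\phi_n\|_\star=1$, and suppose that $u_n$ is the only unit vector normed by $\phi_n$. Suppose also that $\ip{\phi_i}{u_n}=0$ for $i<n$. Put $P_0=I$ and $P_n=(I-u_n\phi_n^\top)P_{n-1}$. Let $X$ have rows $\epsilon^n\phi_n^\top$, and let $y=Xw^*$. Then $w^*-w_\infty\to P_Nw^*$ as $\epsilon\to0$, uniformly over runs from $0$ with shrinkage at most $\epsilon$.
\end{lemma}

\begin{proof}
Take any sequence of such runs with $\epsilon\to0$. By the preceding proof, the vectors $x_t$ are uniformly bounded. Let $F(x)=|Xx|$. The vector $P_nx$ is annihilated by $\phi_1,\dots,\phi_n$. Also, $x-P_nx$ is $\ip{\phi_n}{x}u_n$ plus a fixed linear function of the numbers $\ip{\phi_i}x$ with $i<n$. Hence, on bounded sets,
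\[
\|x-P_nx\|\le(1+O(\epsilon))\epsilon^{-n}F(x),\qquad
F(P_{n-1}x)\le\epsilon^{n}\big(|\ip{\phi_n}{P_{n-1}x}|+O(\epsilon)\big),\qquad F(P_Nx)=0 .
\]
By convexity, $F(x_t)-F(P_nx_t)\le(\rho_t/|r_t|)\|x_t-P_nx_t\|$. With \eqref{eq:desc}, this gives for $1\le n\le N$
\begin{equation}\label{eq:slope}
F(x_t)-F(x_{t+1})\ge(1-O(\epsilon))\,\epsilon^n\Big(1-\frac{F(P_nx_t)}{F(x_t)}\Big)\delta_t .
\end{equation}

Let $t_n$ be the first time with $F(x_t)\le\epsilon^{n+1/2}$. We show by induction that $x_{t_n}\to P_nw^*$. For small $\epsilon$ we have $t_0=0$. Assume the claim for $n-1$, put $c_n=|\ip{\phi_n}{P_{n-1}w^*}|$, and fix $\xi>0$.

First run from $t_{n-1}$ until $F\le\epsilon^n(c_n+2\xi)$. For $n=1$ this takes no steps. For $n\ge2$, we have $F(P_{n-1}x)\le\epsilon^n(c_n+\xi)$ in a fixed small ball around $P_{n-1}w^*$. By \eqref{eq:slope} with index $n-1$, the steps of this phase that start in the ball have total length $O(\epsilon^{1/2})$. So the phase ends without leaving the ball, at distance $o(1)$ from $P_{n-1}w^*$.

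From then until $t_n$, we have $F(P_nx_t)/F(x_t)=O(\epsilon^{1/2})$. By \eqref{eq:slope}, this second phase has length at most $c_n+2\xi+o(1)$. Since $\xi$ is arbitrary, every accumulation point $x$ of $x_{t_n}$ satisfies $\|P_{n-1}w^*-x\|\le c_n$ and $\ip{\phi_n}x=0$. The uniqueness of $u_n$ forces $x=P_nw^*$, which completes the induction.

By \eqref{eq:slope} with $n=N$, the length after $t_N$ is $O(\epsilon^{1/2})$.
\end{proof}

By Lemma~\ref{lem:flag}, the lower bound follows once we arrange $\|P_Nw^*\|_p\ge\exp((1-2/p)^2N/11)\|w^*\|_p$.

\paragraph{The case $1<p<\infty$.} We take tensor powers of a planar example, closely related to the projections studied in \cite{Fra}. Let $1/p+1/q=1$ and $a=e^{-1/p}$. In $\ell_p^2$ let $v=(1,a)$ and $x'=(-a^{p-1},1)$. The functional norming $v$ is proportional to $(1,a^{p-1})$, so it annihilates $x'$. Let $x$ be the point of least norm on the line $x'+\R v$. By duality, $\|x\|_p=(1+a^p)/(1+a^q)^{1/q}$. With $\psi(z)=\log(1+e^{-z})$, this gives
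\[
\log\frac{\|x'\|_p}{\|x\|_p}=\frac{\psi(p-1)}p+\frac{\psi(q-1)}q-\psi(1).
\]
Since $(p-1)/p+(q-1)/q=1$, we may subtract from $\psi$ its tangent at $1$ without changing the right side. The expression is symmetric in $p$ and $q$, so assume $q\le2$. Convexity and the bound $\psi''\ge0.19$ on $[0,1]$ show that it is at least $0.095(2-q)^2/q\ge(1-2/p)^2/11$.

In $\ell_p^{2^N}$, let $w^*=x^{\otimes N}$, and let $u_n$ be the normalization of $x'^{\otimes(n-1)}\otimes v\otimes x^{\otimes(N-n)}$. The functional $\phi_n$ norming $u_n$ is the tensor product of the functionals norming its factors. For $i<n$, the $i$th factor gives $\ip{\phi_i}{u_n}=0$. Strict convexity gives the required uniqueness. By induction, $P_nw^*=x'^{\otimes n}\otimes x^{\otimes(N-n)}$, so $\|P_Nw^*\|_p/\|w^*\|_p=(\|x'\|_p/\|x\|_p)^N$.

\paragraph{The case $p=1$.} In $\R^{N+1}$, with standard basis $e_0,\dots,e_N$, take $w^*=e_0$, $u_n=e_n$ and $\phi_n=e_n+\frac12(e_0-e_1-\dots-e_{n-1})$. Then $P_nw^*=P_{n-1}w^*-\frac12\|P_{n-1}w^*\|_1e_n$, so $\|P_Nw^*\|_1=(3/2)^N$.

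\paragraph{The case $p=\infty$.} Index the coordinates by $\omega\in\{\pm1\}^N$. Take $w^*(\omega)=1$, $u_n(\omega)=\omega_n$ and $\phi_n(\omega)=\omega_n\pi_n(\omega)$. Here $\pi_n$ is a strictly positive probability vector that depends only on $\omega_1,\dots,\omega_n$ and gives mass $3/4$ to the set
\[
\{\omega_1=\dots=\omega_{n-1}=-1,\ \omega_n=1\}.
\]
The hypotheses of Lemma~\ref{lem:flag} hold. Inductively, $P_{n-1}w^*=1-\sum_{i<n}c_i\omega_i$ with $c_i\ge0$, and this function equals its $\ell_\infty$ norm on the displayed set. Hence $c_n=\ip{\phi_n}{P_{n-1}w^*}\ge\frac12\|P_{n-1}w^*\|_\infty$, and $\|P_Nw^*\|_\infty\ge(3/2)^N$.

\paragraph{The skewness.} Its exact value for $L_p$ is computed in \cite{FR}, but a direct bound suffices. For $p\in\{1,\infty\}$ use $\sigma\le2$. Otherwise, let $x,x'$ be unit vectors normed by $\phi,\phi'$. Coordinate $i$ contributes at most $\max(|x_i|,|x_i'|)^p\max_{0\le z\le1}|z-z^{p-1}|$ to $\ip\phi{x'}-\ip{\phi'}x$. The last maximum is at most $|p-2|/\max(1,p-1)\le2|1-2/p|$. Summing over $i$ gives $\sigma\le4|1-2/p|$. \qed

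\end{document}
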